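\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ar}{\mathcal{A}_{\mathsf r}}
\newcommand{\As}{\mathcal{A}_{\mathsf s}}
\newcommand{\rr}{\mathsf r}
\newcommand{\sss}{\mathsf s}
\newcommand{\Sim}{\mathcal S}
\newcommand{\MaxD}{\mathsf{MaxDiff}}
\newcommand{\LimD}{\mathsf{LimMaxDiff}}
\newcommand{\Avg}{\mathsf{LimAvg}}
\newcommand{\G}{\mathcal G}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\tick}{\mathrm{tick}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Exact Threshold Problems for\\ Quantitative Timed Simulation Functions}
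\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Prabhu defined three simulation distances between timed systems. They measure the maximal, the eventual maximal, and the long-run average mismatch of global event times along non-Zeno runs. Their main theorem approximates these distances on timed automata with bounded clocks. For the same class of automata, we determine which of the distances can be compared \emph{exactly} with a rational threshold. We show that the comparison is
(1)~EXPTIME-complete for the maximal mismatch,
(2)~EXPSPACE-complete for the eventual maximal mismatch, and
(3)~undecidable for the average mismatch.
In particular, it is decidable whether either of the first two distances is zero. The two hardness results hold already for approximation, with one clock in each automaton. The algorithms rest on games in which both players choose real numbers and one of them must maintain a positive margin of unspecified size. We solve these games on finite graphs and on one-counter graphs.
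\end{abstract}

\section{Introduction}

An implementation of a real-time system seldom produces its events at exactly the times that its specification prescribes. It is therefore useful to have a number that says how far apart the two are. Chatterjee and Prabhu~\cite{CP12,CP15} obtain such numbers from a simulation game. In each round player~2 takes a transition of the implementation $\Ar$, and player~1 answers with a transition of the specification $\As$. The \emph{mismatch} of the round is the difference between the total times elapsed in the two systems. Player~1 pays the supremum, the limit superior, or the long-run average of the absolute mismatches. She pays nothing if time converges in $\Ar$. The values of the three games are denoted by $\Sim_{\MaxD}$, $\Sim_{\LimD}$ and $\Sim_{\Avg}$.

The main theorem of~\cite{CP12} approximates each of these values to within $1/\alpha$, for a given positive integer $\alpha$, on timed automata with bounded clocks. A timing requirement, however, usually says that the distance is at most some tolerance $\theta$. If the distance equals $\theta$, no approximation confirms the requirement. In particular, no approximation confirms that a distance is zero. In this paper we study the exact comparison with $\theta$. Two examples show what an algorithm has to cope with.

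\begin{example}[Values That Are Not Attained]\label{ex:one}
Both automata have one location, with the same observation, and a loop that resets the clock $x$. The loop is taken at $x=1$ in $\Ar$ and at $1<x<2$ in $\As$. Player~1 can wait $1+\varepsilon 2^{-n}$ in round $n$, so all three distances are $0$. Yet she loses the game in which she must keep the mismatch at $0$. Moreover, if her delays are confined to any fixed grid, then the mismatch diverges. So the threshold problem is solved neither by making the threshold a safety condition nor by sampling time.
\end{example}

\begin{example}[Unbounded Transients]\label{ex:two}
The automaton $\Ar$ repeats the observation $a$ with delay $0$, and may switch for good to repeating $b$ with delay $1$. In $\As$ each $a$ takes time $1$, and each $b$ takes any time in $[0,1]$. After $n$ rounds of $a$ the mismatch is $n$, and player~1 catches up during the next $n$ rounds of $b$. Repeating $a$ forever is Zeno. Hence $\Sim_{\MaxD}=\infty$ and $\Sim_{\LimD}=0$. For the eventual distance, player~1 cannot be declared the loser when the mismatch passes some bound.
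\end{example}

\head{Our Contributions.}
The following results concern non-blocking timed automata with bounded clocks, rational start states, and constants in binary. They are collected in Theorem~\ref{thm:main}.
\begin{itemize}
\item[$\star$] We decide whether $\Sim_{\MaxD}$ is below, equal to, or above a given rational number in exponential time. We do the same for $\Sim_{\LimD}$ in exponential space. Within these bounds we also decide finiteness and compute $\floor{\alpha\Sim}$ exactly. For these two distances this contains the approximation theorem of~\cite{CP12}.
\item[$\star$] We prove matching EXPTIME and EXPSPACE lower bounds. They hold even for approximation to within $1$, with one clock in each automaton.
\item[$\star$] We show that the third distance admits no such improvement. It is undecidable whether $\Sim_{\Avg}=2$, even for a fixed one-clock $\Ar$ and for $\As$ with four clocks.
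\end{itemize}

\head{Related Work.}
Henzinger, Majumdar and Prabhu~\cite{HMP05} introduced and approximated the maximal time difference, without the Zeno condition. We know of no earlier exact threshold algorithm for it, or for the distances of~\cite{CP12}, on timed automata. Fahrenberg, Legay and Quaas~\cite{FLQ19} treat the corresponding distance on finite weighted systems. Rosenmann~\cite{Ros19} studies a linear-time version on finite timed words, in which the specification sees the whole trace before it answers.

Positive margins of unspecified size also occur in robust controller synthesis~\cite{SBMR13}. From Exibard, Filiot and Khalimov~\cite{EFK21} we take chains of order constraints, the replacement of bounded chains by finite chains on finite graphs, and the placement of new values at midpoints. Their algorithm is for games in which only one player chooses data. Bertrand et al.~\cite{BDGGG19} use similar ideas for populations, and Lemma~\ref{lem:spacing} adapts their halving argument. We add a search procedure that allows both players to choose real numbers (Lemma~\ref{lem:marker}), and a folding that recovers uniform bounds on one-counter graphs (Lemma~\ref{lem:fold}). Boundedness conditions on pushdown graphs are studied in~\cite{CF13}. Guessing a strategy level by level follows the automata-theoretic approach to one-counter parity games~\cite{Ser06}.

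The hardness proofs start from countdown games~\cite{JSL08,JOS20}. The undecidability proof adapts the method, known from weighted timed games, of storing counters as negative powers and punishing errors through the payoff~\cite{BBM06,BCR14,BJM15}. The rescaling of time and the use of integer ticks to detect Zeno runs are taken from~\cite{CP12}.

\section{Quantitative Timed Simulation Functions}\label{sec:defs}

In this section we recall the model and the distances of~\cite{CP12}.

\head{Timed Automata.}
A timed automaton~\cite{AD94} has finitely many locations, a finite nonempty set of clocks, and finitely many edges $(l,l',\lambda,g)$. Here $\lambda$ is a set of clocks and $g$ is a guard. Every location has an observation and an invariant. Guards and invariants are Boolean combinations of constraints $x\le d$ and $d\le x$ with $d\in\mathbb N$. A state $(l,\kappa)$ consists of a location and a clock valuation satisfying its invariant. The edge $(l,l',\lambda,g)$ gives a transition of duration $\Delta\ge0$ from $(l,\kappa)$ to the state $(l',(\kappa+\Delta)[\lambda:=0])$, provided that the invariant of $l$ holds throughout the delay and $\kappa+\Delta$ satisfies $g$. Pure delays can be modelled by self-loops.

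As in~\cite{CP12}, the automata are \emph{non-blocking}, meaning that every state has an outgoing transition. They also have \emph{bounded clocks}, meaning that the invariants bound all clocks by a constant $c\ge1$. An instance consists of two automata $\Ar,\As$ with disjoint clock sets $C_\rr,C_\sss$, and a start state with rational clock values for each. All numbers are written in binary.

\head{The Simulation Game.}
In round $n\ge 1$, player~2 chooses a transition of $\Ar$ and then player~1 chooses a transition of $\As$. Let $T_\rr$ and $T_\sss$ be the total durations of the transitions chosen so far in the two automata. Let $D_n$ be the value of $T_\rr-T_\sss$ after round $n$, with $D_0=0$. The payoff of a play is $0$ if $T_\rr$ stays bounded. Otherwise it is $\infty$ if the two observations differ at the start or after some round. In the remaining case it is
\[
\sup_n|D_n|,\qquad \limsup_{n\to\infty}|D_n|,\qquad\text{or}\qquad \limsup_{n\to\infty}\frac1n\sum_{i=1}^n|D_i|,
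\]
for $\varphi=\MaxD,\LimD,\Avg$ respectively. The distance $\Sim_\varphi$ is the infimum over player-1 strategies of the supremum over player-2 strategies of the payoff. Multiplying all constants and start valuations by a positive integer multiplies $\Sim_\varphi$ by that integer.

\section{Games on Order Arenas}\label{sec:order}

The inequality $\Sim_\varphi<\theta$ says that player~1 can stay below $\theta$ by some positive margin. By determinacy, $\Sim_\varphi>\theta$ says that player~2 can exceed $\theta$ by some positive margin. In this section we solve an abstract game that covers both cases. Its players are called Eve and Adam, and Eve is the one who needs the margin.

\subsection{Basic Definitions and Known Results}

\head{Order Arenas.}
Let $X$ be a finite set of \emph{registers} containing $\zero$ and $\one$. A valuation is a map $\nu:X\to[0,1]$ with $\nu(\zero)=0$ and $\nu(\one)=1$. The \emph{order type} of a family of reals is the total preorder that it induces on its indices.

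An \emph{order arena} has countably many vertices, each owned by Eve or Adam. A vertex $v$ carries an order type $\ord(v)$ of valuations, a bit $\tick(v)$, and a set $\test(v)\subseteq X\times X$. It has a finite nonempty set of edges $(v,\tau,\rho,v')$, where
\begin{itemize}
\item $\tau$ is the order type of some pair $(\nu,y)$, with $\nu$ of type $\ord(v)$ and $y\in[0,1]$;
\item $\rho$ is a nonempty subset of $X\setminus\{\zero,\one\}$, and $\ord(v')$ is the type of $\nu[\rho:=y]$.
\end{itemize}
At a configuration $(v,\nu)$, the owner of $v$ chooses an edge $(v,\tau,\rho,v')$ and a real $y$ such that $(\nu,y)$ has type $\tau$. The play moves to $(v',\nu[\rho:=y])$. Since the reals are dense, every edge of $v$ can always be chosen. Plays begin at a given vertex, with all registers other than $\one$ equal to $0$.

\head{Winning with a Margin.}
The \emph{length} of a pair $(x,x')$ under $\nu$ is $\nu(x')-\nu(x)$. The \emph{$\varepsilon$-record} of a play $(v_0,\nu_0)(v_1,\nu_1)\dots$ is the sequence of pairs $(\tick(v_i),b_i)$, where $b_i=1$ iff some pair in $\test(v_i)$ has length at least $\varepsilon$ under $\nu_i$. Throughout this section we fix an $\omega$-regular set $\Omega$ of records that is \emph{monotone}: changing bits $b_i$ from $0$ to $1$ preserves membership. Eve \emph{wins with a margin} if, for some $\varepsilon>0$, she has a strategy all of whose plays have their $\varepsilon$-record in $\Omega$. Any smaller positive $\varepsilon$ then works as well.

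We use the following known results. A parity condition holds if the least priority seen infinitely often is even.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item Turn-based games with a Borel winning set are determined, for arbitrary sets of moves with the discrete topology~\cite{Mar75}.
\item In a parity game with finitely many priorities on a countable graph, each player has a memoryless strategy that wins from that player's whole winning region. A game with $n$ vertices and $d$ priorities can be solved in time $n^{O(d)}$~\cite{Zie98}.
\item A B\"uchi automaton with $n$ states can be turned into a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities, in time polynomial in this bound and the alphabet size~\cite{Pit07}.
\item Every nonempty set of $\omega$-words definable in monadic second-order logic contains an ultimately periodic word~\cite{Buc62}.
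\item Suppose that, from every vertex of a finite weighted game graph, a player can keep the sum of the weights bounded below. Then that player has a memoryless strategy under which all cycles have nonnegative weight. This is a consequence of the memoryless determinacy of mean-payoff games~\cite{EM79}.
\end{enumerate}
\end{theorem}

\subsection{New Results and Algorithms -- Markers and Finite Arenas}

We first remove the real numbers from the game. Eve receives a bounded supply of auxiliary points, called markers, and shows that a pair is long by having two markers inside it.

\head{The Marker Game.}
Let $M=2|X|+1$. A position consists of a vertex $v$ and a total preorder $\sqsubseteq$ on $X$ together with at most $M$ \emph{markers}. The restriction of $\sqsubseteq$ to $X$ is $\ord(v)$. The markers are pairwise inequivalent, and a position identifies them by their rank. Two permanent markers are equivalent to $\zero$ and $\one$, and at the start there are no others. Eve has three kinds of moves.
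\begin{description}
\item[Delete.] She removes a marker that is not permanent.
\item[Insert.] If there are fewer than $M$ markers, she names two consecutive ones. Adam extends $\sqsubseteq$ by a new marker strictly between them.
\item[Commit.] The pair $(\tick(v),b)$ is output, where $b=1$ iff $x\sqsubseteq m\sqsubset m'\sqsubseteq x'$ for some $(x,x')\in\test(v)$ and some markers $m,m'$. The owner of $v$ then chooses an edge $(v,\tau,\rho,v')$ and an extension of $\sqsubseteq$ by an element $y$ that agrees with $\tau$. The registers in $\rho$ take the place of $y$, and the vertex becomes $v'$.
\end{description}
Let $\Gamma$ be the goal that there are infinitely many commits and the output lies in $\Omega$.

Along a play, every inserted marker counts as a new object. A \emph{rising chain} of length $k$ is a sequence of markers $m_0,\dots,m_k$ with moments $n_1<\dots<n_k$ such that, at moment $n_i$, both $m_{i-1}$ and $m_i$ are present and $m_{i-1}\sqsubset m_i$. Falling chains and infinite chains are defined in the same way. The \emph{depth} of a play is the supremum of the lengths of its chains. Eve wins \emph{with bounded depth} if, for some $N$, she has a winning strategy all of whose plays have depth at most $N$.

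A B\"uchi automaton with $O(M)$ states recognizes the plays with an infinite chain. It guesses the direction and follows the rank of the current marker of the chain. Adding a counter and applying the subset construction gives, for each $N$, a deterministic finite automaton that detects a chain longer than $N$.

\begin{lemma}\label{lem:spacing}
Place the permanent markers at $0$ and $1$, and place each new marker at the midpoint of its two neighbouring markers. In a play of depth at most $N$, any two markers present at the same moment are at least $4^{-N}$ apart.
\end{lemma}
\begin{proof}
Let $I_n$ be the interval between two markers present at moment $n$. Define $I_{j-1}$ from $I_j$ as follows. If the step leading to moment $j$ inserts the left endpoint of $I_j$, replace that endpoint by its left neighbour. If it inserts the right endpoint, replace that endpoint by its right neighbour. Otherwise let $I_{j-1}=I_j$. The endpoints of $I_j$ are present at moment $j$, so $I_0=[0,1]$.

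A replaced endpoint is the midpoint of its neighbours, and one of these neighbours lies in $I_j$. Hence a replacement at most doubles the length of the interval. In chronological order, the distinct left endpoints form a rising chain and the distinct right endpoints form a falling chain. So there are at most $2N$ replacements.
\end{proof}

The next lemma holds for every order arena. Its main point is that $M$ does not depend on the margin: Eve can locate Adam's numbers to any precision by reusing a few markers.

\begin{lemma}\label{lem:marker}
Eve wins an order arena with a margin iff she wins its marker game for $\Gamma$ with bounded depth.
\end{lemma}
\begin{proof}
Suppose that Eve wins the marker game with depth at most $N$. In the order arena she runs this strategy on the side and gives the markers real values by the midpoint rule. All of Adam's choices in the marker game are read off from his actual edges and the actual order of the real values. When her strategy prescribes an edge and an extension, she chooses a real $y$ that realizes it. Each commit comes after finitely many moves, since the strategy ensures $\Gamma$. By Lemma~\ref{lem:spacing}, whenever the output bit $b$ is $1$, so is the corresponding bit of the $4^{-N}$-record. By monotonicity this record lies in $\Omega$.

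Conversely, let $\pi$ be a strategy that wins with margin $\varepsilon$. Fix an integer $K\ge2/\varepsilon$, and call the multiples of $1/K$ in $[0,1]$ \emph{grid points}. In the marker game Eve privately assigns a grid point to each marker. A real is \emph{pinned} if the greatest grid point at most that real and the least grid point at least that real both carry markers. We use the following immediate fact.
\begin{quote}
$(*)$ If two consecutive markers are not adjacent grid points, then no pinned real lies strictly between them.
\end{quote}
Eve also builds a play of the order arena that is consistent with $\pi$. She maintains the following invariant, which holds at the start. This play ends in a configuration $(v,\nu)$, where $v$ is the current vertex; the preorder $\sqsubseteq$ is the order type of $\nu$ and the marker values; and all values of $\nu$ are pinned. She first deletes the markers that are not needed for pinning, which leaves at most $2|X|-2$. There are then two cases.

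\emph{Eve owns $v$.} The strategy $\pi$ gives an edge and a real $y$. She pins $y$ by at most two insertions. By $(*)$, no register lies strictly between the markers that she names, so Adam has only one possible answer each time. She commits, and chooses that edge and the true order type of $y$.

\emph{Adam owns $v$.} Eve commits, and Adam chooses an edge $(v,\tau,\rho,v')$ and an extension by $y$. If he puts $y$ on a marker, or between two markers that are adjacent grid points, she takes any real that realizes the extension. This real is pinned.

Otherwise he puts $y$ strictly between consecutive markers $m\sqsubset m'$ that are not adjacent grid points. By $(*)$, every real in $(m,m')$ has type $\tau$ together with $\nu$. After the move, the only registers strictly between $m$ and $m'$ are those of $\rho$, and they are equivalent. Eve inserts a marker at a grid point inside $(m,m')$. Adam's answer says whether $y$ is below, on, or above it. She repeats this in the subinterval that contains $y$, deleting any marker inserted during this search that is no longer an endpoint of the subinterval. The search uses at most three extra markers at a time. After at most $K$ insertions, $y$ is on a marker or between adjacent grid points. She now takes a real in $(m,m')$ that agrees with the answers. It is pinned, and she records it as Adam's choice in the order arena.

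In both cases the invariant is restored, so there are infinitely many commits. Suppose that a pair $(x,x')$ has length at least $\varepsilon\ge 2/K$ at a commit. Then the least grid point at least $\nu(x)$ is smaller than the greatest grid point at most $\nu(x')$, and both carry markers. Thus the output bits are at least the bits of the $\varepsilon$-record, and the output lies in $\Omega$. Finally, the grid points along a chain are strictly monotone, so the depth is at most $K$.
\end{proof}

\begin{lemma}\label{lem:pump}
Consider a game with markers on a finite graph. If Eve can ensure an $\omega$-regular goal together with the absence of infinite chains, then she can ensure that goal with bounded depth.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:known}(2,3) she has a winning strategy with finite memory. Suppose that one of its plays has a chain longer than $M$ times the number of pairs of a position and a memory state. Then two moments $n_i<n_j$ of the chain have the same position and memory state, and $m_i$ has the same rank at $n_i$ as $m_j$ has at $n_j$. Repeating the segment between these moments forever gives a play of the strategy with an infinite chain, a contradiction.
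\end{proof}

For an arena with a finite description of size $|\G|$, put $Z=|\G|\cdot2^{|X|^2}$.

\begin{theorem}\label{thm:finite}
Whether Eve wins a finite order arena with a margin can be decided in time $Z^{O(|X|)}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:marker} and~\ref{lem:pump}, it suffices to solve the marker game for the goal ``$\Gamma$ and no infinite chain''. The marker game has size $|\G|\cdot2^{O(|X|\log|X|)}$. Since $\Omega$ is fixed, the complement of the goal has a B\"uchi automaton with $O(|X|)$ states. Apply Theorem~\ref{thm:known}(3) and then Theorem~\ref{thm:known}(2).
\end{proof}

\subsection{New Results and Algorithms -- Layered Arenas}

In view of Example~\ref{ex:two}, we also need arenas with an unbounded counter.

\head{Layered Families.}
A \emph{layered family} consists of order arenas $\G_t$, for $t\in\mathbb N$, with vertex set $Q\times\mathbb N$ and start vertex $(q_0,0)$. Here $Q$ is a finite set of \emph{control states}, and the second component of a vertex is its \emph{level}. Edges change the level by at most one. The \emph{kind} of level $j$ in $\G_t$ records whether $j=0$, and the value of $j-t$ truncated to $[-2,2]$. The owner, labels and edges of $(q,j)$, with target levels taken relative to $j$, depend only on $q$ and the kind of $j$. The whole family is thus given by one finite table, whose size is denoted by $|\G|$. All levels $j\ge t+2$ have the same kind.

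The argument of Lemma~\ref{lem:pump} does not apply here. Adam might climb to a level of his choice and force Eve to extend a chain at every step on the way down. All chains would then be finite, but there would be no common bound. We deal with this by folding the counter.

\head{Folded Games.}
Fix $t$. Let $G$ be the product of the marker game of $\G_t$ with a deterministic parity automaton for $\Gamma$. It is a parity game with finitely many control states on each level. For $H\ge t+2$ and $P\ge1$, the finite game $G_{H,P}$ uses the levels $0,\dots,H+2P$ of $G$ and a flag, which is initially down. Its moves are those of $G$, with two exceptions. Neither exception changes the control state.
\begin{itemize}
\item On level $H+2P$ the only move is a \emph{drop}, which leads to level $H+P$ and raises the flag.
\item On level $H$ with the flag up, Adam moves. He either makes a \emph{lift}, which leads to level $H+P$ and keeps the flag up, or he lowers the flag and stays on level $H$.
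\end{itemize}
Eve wins a play of $G_{H,P}$ if it has no infinite chain and, in addition,
\begin{enumerate}
\item[(a)] it satisfies the parity condition of $G$, or
\item[(b)] it has finitely many drops and infinitely many lifts.
\end{enumerate}

\begin{lemma}\label{lem:fold}
Eve wins $G$ with bounded depth iff she wins $G_{H,P}$ for some $H\ge t+2$ and $P\ge1$.
\end{lemma}
\begin{proof}
Suppose that Eve wins $G_{H,P}$. By Lemma~\ref{lem:pump} she does so with bounded depth. She plays in $G$ by simulating a play of $G_{H,P}$. The level in $G$ is the folded level plus $kP$, where $k$ is the number of drops minus the number of lifts so far. On level $H$ with the flag up, she lets Adam lift if $k>0$ and lower the flag if $k=0$. Whenever $k>0$ the flag is up, so both levels are at least $H$ and have the same kind. The simulation is therefore well defined. Since $k\ge0$ throughout, (b) cannot occur. Hence (a) holds, and the depth is bounded.

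Conversely, suppose that Eve wins $G$ with depth at most $N$. Let $G'$ be the product of $G$ with the automaton that detects a chain longer than $N$, where detection makes the play losing for Eve. This is a parity game that she wins. Let $n$ be its number of control states. By Theorem~\ref{thm:known}(2), there are a set $W$ containing the start vertex and a memoryless strategy $\sigma$ such that all $\sigma$-plays from $W$ stay in $W$ and are winning.

Encode $(W,\sigma)$ as an $\omega$-word with one letter for each level. The graph $G'$ is definable in $n$ copies of $(\mathbb N,<)$, and the existence of a path violating a parity condition is expressible in monadic second-order logic. So the stated property of $(W,\sigma)$ is definable. By Theorem~\ref{thm:known}(4), we may assume that $W$ and $\sigma$ have a period $p$ from some level $H\ge t+2$ on. Put $P=p\cdot n!$.

Eve plays $\sigma$ in $G_{H,P}$, keeping the state of the detecting automaton in her memory. Drops and lifts preserve membership in $W$. So the play stays in $W$, and no chain is longer than $N$. If there are finitely many drops, then either (b) holds, or a suffix of the play is a $\sigma$-play of $G'$ from $W$ and (a) holds. It remains to prove (a) for a play with infinitely many drops. We unfold such a play into a $\sigma$-play of $G'$.

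Each drop is preceded by an \emph{ascent}, the segment since the last visit to level $H+P$. An ascent contains no drop or lift and stays on levels at least $H+P$. Among its first visits to the levels $H+P+ip$, for $0\le i\le n$, two have the same control state of $G'$. We call the segment between them the \emph{loop} of the ascent. It gains a number of levels that is a multiple of $p$ and divides $P$. Similarly, each lowering of the flag is preceded by a \emph{descent}, the segment since the last visit to level $H+P$. The flag is up during a descent, so the descent stays between levels $H$ and $H+P$. It contains no drop or lift, and it has a loop whose loss is a multiple of $p$ and divides $P$.

The unfolded play is at the folded level plus an \emph{offset}, which is initially $0$. A drop adds $P$ to the offset and a lift subtracts $P$, so neither moves the unfolded play. An extra traversal of a loop changes the offset by the gain or loss of that loop. We add extra traversals in two places.
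\begin{itemize}
\item In each ascent we repeat the loop until the offset has grown by $\ell P$. Here $\ell$ is the finite number of lifts between the drop that ends this ascent and the next drop.
\item In each descent we repeat the loop until the offset is $0$.
\end{itemize}
The first rule pays for all lifts in advance. So the offset is never negative, and it is a multiple of $P$ when a descent begins. Hence the second rule can be carried out. The offset is always a multiple of $p$, and it is $0$ whenever the folded level is below $H$. By periodicity, the unfolded play is a $\sigma$-play of $G'$ from the start vertex, so it is winning. Each loop is repeated finitely often, so the folded and unfolded plays see the same priorities infinitely often. This proves (a).
\end{proof}

\begin{theorem}\label{thm:layered}
The following assertions hold for layered families.
\begin{enumerate}
\item Whether Eve wins $\G_t$ with a margin can be decided in space polynomial in $Z+\log(t+2)$.
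\item There is a computable bound $t^*=2^{Z^{O(1)}}$ such that, if Eve wins $\G_{t^*}$ with a margin, then she wins $\G_t$ with a margin for infinitely many $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:marker} and~\ref{lem:fold}, we must decide whether Eve wins some $G_{H,P}$. The complement of her goal has a B\"uchi automaton with $O(|X|)$ states that does not depend on $t$, $H$ or $P$. Determinizing it and taking the product gives a finite parity game with $Z^{O(1)}$ vertices on each level. Every edge joins equal or adjacent levels, or leads from level $H$ or $H+2P$ to level $H+P$. By Theorem~\ref{thm:known}(2), Eve wins iff there is a subgraph such that
\begin{itemize}
\item it contains the start vertex, one edge out of each of its Eve vertices, and all edges out of each of its Adam vertices; and
\item the least priority on each of its cycles is even.
\end{itemize}

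A nondeterministic machine guesses this subgraph level by level. It first treats the levels $0,1,\dots,H$, choosing when to stop. It then guesses the vertices on level $H+P$. After that it treats the levels $H+i$ and $H+P+i$ together for $i=1,2,\dots$, choosing when $i=P$. At that last step, the lower of the two new levels is the level $H+P$ guessed earlier.

The machine retains only the levels $H$ and $H+P$ and the last two levels of each of the two sequences. It checks the first condition on a level before discarding it. It also maintains all triples $(u,d,u')$ such that $u,u'$ are retained vertices and the edges guessed so far contain a nonempty path from $u$ to $u'$ with least priority $d$. New edges join retained vertices, so the triples can be updated by composition. The machine rejects if a triple $(u,d,u)$ with $d$ odd appears. Every offending cycle is found when its last edge is guessed.

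The machine never stores $H$ or $P$. It uses $Z^{O(1)}$ bits, together with a level counter that runs up to $t+2$ and serves to determine the kinds. Savitch's theorem gives the first assertion.

For the second assertion, let $t^*-3$ be an upper bound on the number of states of the machine, not counting the level counter. An accepting run for $t^*$ has the same state on two of the levels $1,\dots,t^*-2$, and these levels all have the same kind. Repeating the part of the run between the two levels gives accepting runs for arbitrarily large $t$.
\end{proof}

\section{Exact Comparison on Timed Automata}

In this section we first express the two strict comparisons as games with a margin. We then bound the finite values of the distances, prove the lower bounds, and assemble the final algorithms.

\subsection{Reduction to Order Arenas}\label{sec:red}

Let $\theta\ge0$ be rational. Multiply the instance and $\theta$ by twice a common denominator of $\theta$ and the start clock values. The size of the input grows polynomially. From now on the start values are integers, $\theta$ is an even integer, and $c$ is the new clock bound.

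\head{Registers and Control States.}
For a clock $x\in C_\rr$ with current value $\kappa(x)$, let $T_x=T_\rr-\kappa(x)$. For $x\in C_\sss$, let $T_x=T_\sss-\kappa(x)$. Take $X=\{\zero,\one,\rr,\sss\}\cup C_\rr\cup C_\sss$, and let each register $x\ne\zero,\one$ hold the fractional part of $T_x$. A vertex consists of the integer
\[
h=\floor{T_\rr}-\floor{T_\sss}
\]
and the following finite data:
\begin{itemize}
\item the two locations, the player to move, and the order type of the registers;
\item the integers $\floor{T_\rr}-\floor{T_x}$ for $x\in C_\rr$, and $\floor{T_\sss}-\floor{T_x}$ for $x\in C_\sss$, all of which lie in $[0,c]$;
\item the bit $\tick$, which is $1$ iff the last move increased $\floor{T_\rr}$;
\item a bit \emph{bad}, which is set for good when the observations differ at the start or after a round.
\end{itemize}
We keep only data that satisfy the invariants of the two locations.

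A move of player~2 takes $T_\rr$ to $\floor{T_\rr}+d+y$, with $d\in\{0,\dots,c\}$ and $y\in[0,1)$. At that time a clock $x\in C_\rr$ has the value $(\floor{T_\rr}-\floor{T_x})+d+y-\nu(x)$. So the finite data, $d$, and the order type $\tau$ of $(\nu,y)$ determine whether the delay is nonnegative and which guards hold. They also determine the pairs of an integer and an order type that are passed during the delay, and hence whether the invariant holds throughout. For each legal choice of $d$, $\tau$ and an edge with reset set $\lambda$, the arena has an edge with this $\tau$ and with $\rho=\{\rr\}\cup\lambda$. It adds $d$ to $h$. Moves of player~1 are treated in the same way and subtract $d$ from $h$.

This order arena is the simulation game in different coordinates. Time diverges in $\Ar$ iff there are infinitely many ticks.

\head{Tests.}
We keep a sign for $h$, which changes only when $h$ takes a nonzero value of the opposite sign. Let $(x^+,x^-)$ be $(\rr,\sss)$ if the sign is positive and $(\sss,\rr)$ otherwise. At the end of a round, the mismatch $D$ satisfies
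\begin{equation}\label{eq:D}
|D|=|h|+\nu(x^+)-\nu(x^-)\ \text{ if } h\ne0,\qquad |D|=|\nu(x^+)-\nu(x^-)|\ \text{ if } h=0.
\end{equation}
We define two arenas. In $\G^>$ Eve is player~2. In $\G^<$, which is used only for $\theta\ge2$, Eve is player~1. At the start and at the end of each round, the set $\test$ depends on $e=|h|-\theta$ as follows. A bad vertex is treated as having $e=|D|=\infty$.
\[
\begin{array}{c|l|l}
e & \G^> & \G^<\\ \hline
\ge2 & \{(\zero,\one)\} & \emptyset\\
1 & \{(\zero,x^+),(x^-,\one)\} & \emptyset\\
0 & \{(x^-,x^+)\},\text{ with }(x^+,x^-)\text{ added if }h=0 & \{(x^+,x^-)\}\\
-1 & \emptyset & \{(\zero,x^-),(x^+,\one)\}\\
\le-2 & \emptyset & \{(\zero,\one)\}
\end{array}
\]
In the middle of a round, the set is $\emptyset$ in $\G^>$ and $\{(\zero,\one)\}$ in $\G^<$.

\head{Objectives.}
In $\G^>$, Eve must have infinitely many ticks, and must have $b_i=1$ for some $i$ (for $\MaxD$) or for infinitely many $i$ (for $\LimD$). In $\G^<$, she wins if there are finitely many ticks, or if $b_i=1$ for all $i$ (for $\MaxD$) or for all but finitely many $i$ (for $\LimD$). These four objectives are $\omega$-regular and monotone.

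\begin{lemma}\label{lem:red}
Let $\varphi\in\{\MaxD,\LimD\}$. Then $\Sim_\varphi>\theta$ iff Eve wins $\G^>$ with a margin. For $\theta\ge2$, we have $\Sim_\varphi<\theta$ iff Eve wins $\G^<$ with a margin.
\end{lemma}
\begin{proof}
Put $u=|D|-\theta$ in $\G^>$ and $u=\theta-|D|$ in $\G^<$. We compare $u$ with the table using~\eqref{eq:D}. Where the entry is $\{(\zero,\one)\}$ we have $u>1$, and where it is empty we have $u<0$. For $e=0$, $u$ is the largest length of a listed pair. In the two remaining entries $h\ne0$, and $u$ is the sum of the two listed lengths, both of which are nonnegative. So for $0<\varepsilon\le1$, the bit $b$ of the $\varepsilon$-record at the start or at the end of a round satisfies
\begin{equation}\label{eq:bit}
u\ge2\varepsilon\ \Longrightarrow\ b=1\ \Longrightarrow\ u\ge\varepsilon.
\end{equation}

If Eve wins $\G^>$ with margin $\varepsilon\le1$, then by~\eqref{eq:bit} player~2 ensures a payoff of at least $\theta+\varepsilon$. Conversely, let $\Sim_\varphi>\theta+2\varepsilon$ with $0<\varepsilon\le1$. Player~1 cannot ensure a payoff of at most $\theta+2\varepsilon$, and this condition is Borel. By Theorem~\ref{thm:known}(1), player~2 can ensure a larger payoff. His plays are then time-divergent, and they have $u\ge2\varepsilon$ at least once (for $\MaxD$) or infinitely often (for $\LimD$). By~\eqref{eq:bit} he wins $\G^>$ with margin $\varepsilon$.

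If Eve wins $\G^<$ with margin $\varepsilon\le1$, then player~1 ensures a payoff of at most $\theta-\varepsilon$. Conversely, if $\Sim_\varphi<\theta$, then for some $\varepsilon\in(0,1]$ she has a strategy whose payoffs are all below $\theta-2\varepsilon$. Its time-divergent plays have $u\ge2\varepsilon$ always (for $\MaxD$) or from some round on (for $\LimD$). By~\eqref{eq:bit} it wins $\G^<$ with margin $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:size}
For $\MaxD$, the arenas $\G^>$ and $\G^<$ can be replaced by finite arenas. For $\LimD$, each of them is the member $t=\floor{\theta/c}$ of a layered family that depends on $\theta$ only through $\theta\bmod c$. The finite arenas and the tables of the families can be built in exponential time.
\end{lemma}
\begin{proof}
There are exponentially many values of the finite data, and a move changes $h$ by at most $c$.

For $\MaxD$, once a round ends with $e\ge2$, membership in the objective depends only on the ticks. We can then set the bit \emph{bad} and stop recording $h$. So only values $|h|\le\theta+2c+1$ are needed.

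For $\LimD$, write $|h|=cj+i$ with $0\le i<c$. Let $j$ be the level, and put $i$ and the sign into the control state. A move changes the level by at most one, and it can change the sign only from level $0$. We have $e=c(j-t)+i-(\theta\bmod c)$. Thus $j-t\ge2$ implies $e\ge2$, and $j-t\le-2$ implies $e\le-2$. So the edges and tests depend only on the control state and the kind of the level.
\end{proof}

\subsection{Bounds on Finite Values}

The next lemma reduces finiteness to a single comparison. Its first part uses the familiar device of switching between two one-sided strategies, as in the bounding games of~\cite{JLS15}.

\begin{lemma}\label{lem:bounds}
If $\Sim_{\MaxD}$ is finite, it is at most exponential in the size of the instance. If $\Sim_{\LimD}$ is finite, it is at most doubly exponential. Both bounds are computable.
\end{lemma}
\begin{proof}
Let $R$ be the game graph on the finite data of Section~\ref{sec:red}, with each edge weighted by its change of $h$. Let $n$ be its number of vertices. Strategies transfer between $R$ and the simulation game, since every edge can be realized from every valuation of the right order type. Call a vertex \emph{live} if some path from it has infinitely many ticks. From a configuration at a live vertex, player~2 can force time divergence, because he alone moves $\Ar$. Replace the edges of each vertex that is not live by a loop of weight $0$. Replace the edges of each live bad vertex by a loop of weight $1$.

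Let $U$ be the set of vertices from which player~1 has a strategy that keeps the absolute value of the weight sum below some constant. A strategy with all $\MaxD$ payoffs at most $B<\infty$ never reaches a live bad vertex, and never ends a round at a live vertex with $|h|>B+1$. So the start vertex is in $U$ if $\Sim_{\MaxD}<\infty$.

Player~2 cannot leave $U$, and the strategies that witness membership in $U$ never leave it. Apply Theorem~\ref{thm:known}(5) to the subgame on $U$, once with the given weights and once with their negations. This gives memoryless strategies $\sigma_+$ and $\sigma_-$ under which all cycles are nonnegative and nonpositive, respectively. Let player~1 use $\sigma_+$ while $h<0$ and $\sigma_-$ while $h\ge0$. A maximal stretch with $h<0$ begins with $h\ge-c$, and a path consistent with $\sigma_+$ loses at most $nc$. The other case is symmetric. Hence $|h|\le(n+1)c$ as long as the vertices are live, and no live bad vertex is reached. A time-divergent play visits only live vertices, so $\Sim_{\MaxD}\le(n+1)c+1$.

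For $\LimD$, consider the layered family of the arenas $\G^>$ for the thresholds $\theta=ct$, which are even because $c$ is even after scaling. Let $t^*$ be given by Theorem~\ref{thm:layered}(2). By Lemma~\ref{lem:red}, if $\Sim_{\LimD}>ct^*$, then $\Sim_{\LimD}>ct$ for infinitely many $t$, and the distance is infinite.
\end{proof}

\subsection{Lower Bounds}

\head{A Periodic Implementation.}
In all the reductions, $\Ar$ has one clock $x$ and one location for each \emph{letter} of a finite alphabet. The observation of a location is its letter, and its invariant is $x\le L$. From every location to every location there is an edge with guard $x=L$ that resets $x$. So player~2 only chooses a letter in each round, and time always diverges. The $n$th event of $\As$ takes place at time $nL-D_n$. We call $-D_n$ the \emph{lag}.

We describe $\As$ as a finite program that reads the letter of each round and then chooses a lag. Formally, a location consists of a program state and the last letter, which is its observation. We add an error location with a new observation. Every location, including this one, has an unguarded edge to it that resets all clocks. All invariants bound the clocks by a sufficiently large constant. Thus $\As$ is non-blocking, and a play has payoff $\infty$ if the program gets stuck. Both automata start with the same letter and with all clocks at $0$.

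\head{Countdown Games.}
A countdown game has finitely many control states, divided between Eve and Adam, and a target state $q_{\mathrm{win}}$. It has rules $(q,d,q')$, where $d$ is a positive integer in binary. At a configuration $(q,k)$ with $k\in\mathbb N$, the owner of $q$ chooses a rule $(q,d,q')$ with $d\le k$ and moves to $(q',k-d)$. Eve wins iff the play reaches $(q_{\mathrm{win}},0)$. Deciding whether she wins from a given $(q_0,k_0)$, with $k_0$ in binary, is EXPTIME-complete. Deciding whether she wins from $(q_0,k)$ for some $k$ is EXPSPACE-complete. These are Theorems~2 and~1 of~\cite{JOS20}, and the first is due to~\cite{JSL08}.

\begin{proposition}\label{prop:hard}
Consider instances with one clock in each automaton. Given $\theta\in\mathbb N$, it is EXPTIME-hard to distinguish $\Sim_{\MaxD}=\theta$ from $\Sim_{\MaxD}\ge\theta+3$. For $\varphi\in\{\LimD,\Avg\}$, it is EXPSPACE-hard to distinguish $\Sim_\varphi=0$ from $\Sim_\varphi\ge3$.
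\end{proposition}
\begin{proof}
The clock of $\As$ is reset in every round, so a delay of $L+w$ adds $w$ to the lag. We take $L$ larger than every $|w|$ used below. The lag holds the counter of a countdown game, and the letters are its rules. In control state $q$ the program offers player~1 the following options.
\begin{itemize}
\item If $q=q_{\mathrm{win}}$, she may \emph{stop} without changing the lag.
\item If $q$ belongs to Eve, she may choose a rule $(q,d,q')$, subtract $d$, and go to $q'$.
\item Suppose that $q$ belongs to Adam and has rules, with least decrement $d_0$. The letter selects a rule $(q,d,q')$; letters that are not rules of $q$ select a fixed one. She may follow this rule, or subtract any number in $[d_0,d-1]$ and stop.
\end{itemize}
Suppose that the lag is $k$ and Eve wins from $(q,k)$. Player~1 follows Eve's strategy. If player~2 selects a rule with $d$ greater than the current lag, then the lag lies in $[d_0,d-1]$, because Adam has a legal move at a winning configuration other than the target. She then subtracts the whole lag and stops. In every case she stops with lag $0$, and the lag stays in $[0,k]$.

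Suppose that Eve loses from $(q,k)$. At Adam's states, player~2 selects a legal rule leading to a configuration that Eve loses, or any rule if none is legal. Stopping after a legal rule is selected leaves a lag of at least $1$, and so does stopping at $q_{\mathrm{win}}$ in a configuration that Eve loses. Every other option leads to another configuration that Eve loses, or to a lag of at most $-1$, and no option increases the lag. So player~1 gets stuck, or lets the lag tend to $-\infty$, or stops with a lag of absolute value at least $1$.

For $\LimD$ and $\Avg$, the program starts with a loop that adds $1$ to the lag as often as player~1 wishes, and then enters $q_0$. Staying in the loop forever has payoff $\infty$. After a stop the lag stays constant. The distance is $0$ if Eve wins from some $(q_0,k)$, and at least $1$ otherwise.

For $\MaxD$, the program first adds $k_0$ and enters $q_0$. After a stop it adds $k_0$, subtracts $2k_0$, and then keeps the lag constant. A stop with lag $z$ therefore causes an absolute mismatch of $k_0+|z|$. The distance is $k_0$ if Eve wins from $(q_0,k_0)$, and at least $k_0+1$ otherwise.

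Multiplying all constants by $3$ gives the stated gaps.
\end{proof}

\begin{remark}
Section~4.4 of the arXiv version~\cite{CP12} states, without a full proof, that finite games with difference level objectives can be solved in time polynomial in the graph and the largest weight. The approximation algorithm given there would then run in exponential time. By Proposition~\ref{prop:hard}, this time bound cannot hold for the eventual or the average objective unless $\mathrm{EXPTIME}=\mathrm{EXPSPACE}$. Our proofs do not use it.
\end{remark}

\begin{proposition}\label{prop:undec}
There is a fixed one-clock automaton $\Ar$ with the following property. From a two-counter machine one can compute a four-clock automaton $\As$ such that $\Sim_{\Avg}=2$ if the machine does not halt, and $\Sim_{\Avg}>2$ if it halts.
\end{proposition}
\begin{proof}
The machine is deterministic and starts with both counters at zero. Its instructions are increments, zero tests that decrement a nonzero counter, and halt. We may assume that the first instruction is an increment. We use $L=3$, the letters $\mathsf{go},+,-$, and the threshold $1/2$. At the end we multiply all constants by $4$, which makes them integers and turns the threshold into $2$. All lags will lie in $[-1,1]$, so all delays are positive.

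\emph{Storing numbers.} A clock \emph{stores} $a\in[0,1]$ if it was last reset in a round with lag $a+j$, where $j\in\{-1,0,1\}$ and the number of rounds since then are recorded in the location. In the $k$th round after the reset, requiring this clock to equal $3k+j'-j$ forces the lag to be $a+j'$. Resetting the clock at that time keeps $a$ stored. We call this \emph{emitting} $a+j'$.

One clock always stores $0$. Guards on this clock can compare the current lag with a constant. Two clocks store numbers $a_1,a_2$, and $a_i=2^{-n}$ represents the value $n$ of counter $i$. The fourth clock is spare. The first round has lag $1$ and resets all clocks, which sets up the stored numbers $0$ and $a_1=a_2=1$.

\emph{Instructions.} At the halt instruction the program is stuck. Every other instruction is a block of six rounds with the lags
\[
a_1,\quad a_2,\quad a',\quad 0,\quad 0,\quad 0 .
\]
Player~1 chooses $a'\in[0,1]$ freely, and it is stored in the spare clock. In the first two rounds the program records whether $a_i>3/4$, and reads this as ``counter $i$ is zero''. If the instruction tests a counter that is read as zero, then $a'$ is discarded and the next block begins. Otherwise, let $(p,q)=(a_i,a')$ for an increment of counter $i$, and $(p,q)=(a',a_i)$ for a decrement. The update is correct iff $p=2q$. The letter of the sixth round decides what follows.
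\begin{itemize}
\item On $\mathsf{go}$, the number $a'$ replaces $a_i$, the two clocks exchange roles, and the next block begins.
\item On $+$, the program emits $p,\ q-1,\ q-1,\ 0$ periodically forever.
\item On $-$, the program emits $p-1,\ q,\ q,\ 1$ periodically forever.
\end{itemize}
In the last two cases the unused clock is reset in every round, and the payoffs are
\[
\frac{p+2(1-q)}4=\frac12+\frac{p-2q}4\qquad\text{and}\qquad\frac{(1-p)+2q+1}4=\frac12-\frac{p-2q}4 .
\]
So after any update, player~2 can obtain the payoff $1/2+|p-2q|/4$. Every clock is reset at least once in any eight consecutive rounds. Hence finitely many locations suffice, and the clocks are bounded.

\emph{Correctness.} The first instruction is an update, so $\Sim_{\Avg}\ge1/2$. Suppose that the machine does not halt, and let player~1 make all updates correctly. If player~2 ever checks an update with $+$ or $-$, the payoff is $1/2$. Otherwise the absolute lags in each block of six rounds sum to at most $3$, and the payoff is at most $1/2$. Thus $\Sim_{\Avg}=1/2$.

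Suppose that the machine halts after $m$ steps, and put $\eta=2^{-m-2}$. Player~2 plays $\mathsf{go}$ as long as $|p-2q|\le\eta$. At the first violation he secures a payoff above $1/2+\eta/4$. Without a violation, each update takes the largest error in $a_1,a_2$ from $\delta$ to at most $2\delta+\eta$. During the first $m$ steps the error therefore stays below $2^m\eta=1/4$. All zero tests are then answered correctly, the halt instruction is reached, and the payoff is $\infty$. Thus $\Sim_{\Avg}\ge1/2+\eta/4$.
\end{proof}

\subsection{Final Algorithms and Results}

To compare $\Sim_{\MaxD}$ or $\Sim_{\LimD}$ with $\theta$, the algorithm scales the instance as in Section~\ref{sec:red}. It answers ``$>$'' if Eve wins $\G^>$ with a margin. It answers ``$<$'' if $\theta>0$ and Eve wins $\G^<$ with a margin. Otherwise it answers ``$=$''.

\begin{theorem}\label{thm:main}
Consider pairs of non-blocking timed automata with bounded clocks and rational start states, and rational thresholds $\theta\ge0$, with all numbers in binary.
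\begin{enumerate}
\item For each ${\bowtie}\in\{<,=,>\}$, deciding $\Sim_{\MaxD}\bowtie\theta$ is EXPTIME-complete.
\item For each ${\bowtie}\in\{<,=,>\}$, deciding $\Sim_{\LimD}\bowtie\theta$ is EXPSPACE-complete.
\item Given a positive integer $\alpha$ in binary, one can decide whether $\Sim_\varphi$ is finite and, if so, compute $\floor{\alpha\Sim_\varphi}$. This takes exponential time for $\varphi=\MaxD$ and exponential space for $\varphi=\LimD$.
\item The problems $\Sim_{\Avg}=2$ and $\Sim_{\Avg}>2$ are undecidable, even when $\Ar$ is a fixed one-clock automaton and $\As$ has four clocks.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithm is correct by Lemma~\ref{lem:red}. By Lemma~\ref{lem:size}, $Z$ is exponential in the input, while $|X|$ and $\log(t+2)$ are polynomial. Theorems~\ref{thm:finite} and~\ref{thm:layered}(1) give the upper bounds in the first two assertions. The lower bounds follow from Proposition~\ref{prop:hard}, since each of the three relations separates its two cases for a suitable threshold, and both classes are closed under complement.

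For the third assertion, scale the instance once, by $2\alpha$ times a common denominator of the start clock values. Every threshold $k/\alpha$ with $k\in\mathbb N$ then becomes an even integer. One comparison with the bound of Lemma~\ref{lem:bounds} decides finiteness. A binary search then finds the largest $k$ for which $\Sim_\varphi<k/\alpha$ fails. For $\MaxD$, all thresholds have polynomially many bits. For $\LimD$ they have exponentially many bits, but by Lemma~\ref{lem:size} this affects only $t$ and not the bound on $Z$. So Theorem~\ref{thm:layered}(1) still gives exponential space.

The fourth assertion follows from Proposition~\ref{prop:undec} and the undecidability of the halting problem for two-counter machines.
\end{proof}

\section{Concluding Remarks}

On timed automata with bounded clocks, the maximal and the eventual maximal simulation distances can be compared exactly with any rational number. The comparison lies in the complexity class for which approximation is already hard. For the average distance, exact comparison is undecidable.

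Some questions remain. Our algorithms locate a distance relative to each rational number, but they do not show that the distance is itself rational. We have not treated unbounded clocks. We have also not reproved the approximability of $\Sim_{\Avg}$ stated in~\cite{CP12}. Proposition~\ref{prop:hard} shows that approximating it is EXPSPACE-hard, and we do not know a matching upper bound.

\begin{thebibliography}{BDG+19}\small

\bibitem[AD94]{AD94} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126(2), 1994.

\bibitem[BDG+19]{BDGGG19} N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert, and A.~A. Godbole. Controlling a population. \emph{Logical Methods in Computer Science} 15(3), 2019.

\bibitem[BBM06]{BBM06} P.~Bouyer, T.~Brihaye, and N.~Markey. Improved undecidability results on weighted timed automata. \emph{Information Processing Letters} 98(5), 2006.

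\bibitem[BJM15]{BJM15} P.~Bouyer, S.~Jaziri, and N.~Markey. On the value problem in weighted timed games. In \emph{CONCUR}, 2015.

\bibitem[BCR14]{BCR14} R.~Brenguier, F.~Cassez, and J.-F. Raskin. Energy and mean-payoff timed games. In \emph{HSCC}, 2014.

\bibitem[B\"uc62]{Buc62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

\bibitem[CF13]{CF13} K.~Chatterjee and N.~Fijalkow. Infinite-state games with finitary conditions. In \emph{CSL}, 2013. arXiv:1301.2661.

\bibitem[CP12]{CP12} K.~Chatterjee and V.~S. Prabhu. Quantitative timed simulation functions and refinement metrics for timed systems. arXiv:1212.6556, 2012. Conference version in \emph{HSCC}, 2013.

\bibitem[CP15]{CP15} K.~Chatterjee and V.~S. Prabhu. Quantitative temporal simulation and refinement distances for timed systems. \emph{IEEE Transactions on Automatic Control} 60(9):2291--2306, 2015.

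\bibitem[EM79]{EM79} A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean payoff games. \emph{International Journal of Game Theory} 8(2), 1979.

\bibitem[EFK21]{EFK21} L.~Exibard, E.~Filiot, and A.~Khalimov. Church synthesis on register automata over linearly ordered data domains. In \emph{STACS}, 2021. arXiv:2004.12141.

\bibitem[FLQ19]{FLQ19} U.~Fahrenberg, A.~Legay, and K.~Quaas. Computing branching distances using quantitative games. arXiv:1910.08943, 2019.

\bibitem[HMP05]{HMP05} T.~A. Henzinger, R.~Majumdar, and V.~S. Prabhu. Quantifying similarities between timed systems. In \emph{FORMATS}, LNCS 3829, pages 226--241, 2005.

\bibitem[JOS20]{JOS20} P.~Jan\v{c}ar, P.~Osi\v{c}ka, and Z.~Sawa. Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753, 2020.

\bibitem[JLS15]{JLS15} M.~Jurdzi\'nski, R.~Lazi\'c, and S.~Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. In \emph{ICALP}, 2015.

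\bibitem[JSL08]{JSL08} M.~Jurdzi\'nski, J.~Sproston, and F.~Laroussinie. Model checking probabilistic timed automata with one or two clocks. \emph{Logical Methods in Computer Science} 4(3), 2008.

\bibitem[Mar75]{Mar75} D.~A. Martin. Borel determinacy. \emph{Annals of Mathematics} 102(2), 1975.

\bibitem[Pit07]{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem[Ros19]{Ros19} A.~Rosenmann. On the distance between timed automata. arXiv:1909.10489, 2019.

\bibitem[SBMR13]{SBMR13} O.~Sankur, P.~Bouyer, N.~Markey, and P.-A. Reynier. Robust controller synthesis in timed automata. In \emph{CONCUR}, 2013.

\bibitem[Ser06]{Ser06} O.~Serre. Parity games played on transition graphs of one-counter processes. In \emph{FoSSaCS}, 2006.

\bibitem[Zie98]{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200(1--2), 1998.

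\end{thebibliography}

\end{document}
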